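# Accumulated Error of the Piecewise Ellipsoidal Viability Algorithm for Continuous-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The piecewise ellipsoidal algorithm of Kaynama, Mitchell, Oishi and Dumont under-approximates the safe states of a linear time-invariant (LTI) system. At every time step it replaces an intersection of two ellipsoids by its maximum volume inscribed ellipsoid. We determine how the errors of these replacements add up. For $\dot x=Ax$ with an ellipsoidal constraint centered at the origin, let $\rho$ be the factor by which the output must be dilated to cover the viability kernel of horizon $\tau$. If $A$ has no imaginary eigenvalue, $\rho$ is bounded. If $A$ has no stable eigenvalue, $\rho$ is bounded or of order $\sqrt{\log\tau}$, according to the Jordan structure. If $A$ has both kinds, then $\rho^2/\tau$ tends to a constant $\kappa$ as the horizon grows and the time step shrinks. This constant is positive for almost every constraint, and it is determined by a system of linear matrix inequalities (LMIs) with a unique solution. Refining the time partition therefore does not remove the error. For Lyapunov stable $A$, the loss persists under sufficiently weak control, however many terminal directions are used. With an off-center constraint, the algorithm can return the empty set for an asymptotically stable system whose kernel fills almost all of the constraint. Disturbances are not treated.

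## 1 Introduction

A safety-preserving controller can only be used from states that have been certified in advance. The largest set that can be certified is the *viability kernel*, or the *discriminating kernel* when there are disturbances. Grid-based computation of these sets is impractical beyond a few dimensions, so scalable methods compute subsets of simple shape. Any part of the kernel lost in this computation is lost to the controller.

Kaynama, Mitchell, Oishi and Dumont [1], building on [2], use ellipsoids. They partition the time horizon and alternate two operations. The current ellipsoid is propagated backward over one sub-interval, and it is then intersected with the constraint. To keep the representation small, the intersection is replaced by its maximum volume inscribed ellipsoid.

The accuracy of this procedure is left open in [1]. The authors report that denser partitions appear to do better, and they suggest that the smaller error per step outweighs the larger number of steps. They also observe that the usual convergence test for kernel recursions does not apply, because inscribed ellipsoids do not respect inclusion.

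In this paper we ask *what the inscribed ellipsoids cost in total*. To isolate this cost we first remove the inputs, so that propagation is exact. With a centered constraint, a single ellipsoid can then approximate the kernel within a factor $\sqrt n$ at every horizon, by John's theorem [3]. The recursion behaves differently, and its loss $\rho$ is governed by the spectrum of $A$.

| Spectrum of $A$ | Loss at horizon $\tau$ |
|---|---|
| No imaginary eigenvalue | bounded |
| No stable eigenvalue; imaginary ones semisimple | bounded |
| No stable eigenvalue; some imaginary one not semisimple | of order $\sqrt{\log\tau}$ |
| Both stable and imaginary eigenvalues | $\sim\sqrt{\kappa\tau}$ on fine partitions, for almost every constraint |

Zero counts as an imaginary eigenvalue. A mass with viscous friction already belongs to the last row. A stable mode expands in backward time and must be cut back at every step. Each cut also shaves the neutral directions, which never grow back.

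Section 2 formulates the problem. Section 3 gives the classification, and Section 4 the exact law in the last case. Section 5 treats control inputs and off-center constraints. Examples and conclusions follow in Sections 6 and 7.

### 1.1 Other Related Work

Zonotopes [4] and other set representations [5] have since been used for kernels and backward reachable sets. We know of no asymptotic error analysis of the ellipsoidal recursion itself.

The closest results concern streaming geometry. Makarychev, Manoj and Ovsiankin [6] analyze a greedy volume-optimal update of an ellipsoid along an arbitrary symmetric stream. They bound its loss by $O(\sqrt{n\log(R/r+1)})$, where $R/r$ is the aspect ratio. Our upper bounds use their idea of charging the loss to the change in log-volume. For non-symmetric streams, the greedy update has unbounded loss [7], and [8] gives lower bounds for a larger class of algorithms. Those lower bounds use specially constructed streams. Here the stream is generated by one fixed linear flow, and we obtain matching lower bounds and exact constants.

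Allamigeon, Gaubert, Goubault, Putot and Stott [9], [10] iterate the polar operation, the smallest ellipsoid containing two given ones, to find invariants of switched systems. Lemma 2 below is an elementary variant of a nonexpansiveness property from that work. The stationary equations in Section 4 form a semidefinite complementarity problem of the kind studied by Gowda and Song [11], whose theory gives existence of a solution. We show that this particular problem is convex and has only one solution.

### 1.2 Summary of Contributions

For systems without inputs and with centered constraints, we classify the growth of the loss (Theorem 1) and compute its limiting rate (Theorem 2). For Hurwitz $A$, we identify the ellipsoid to which the recursion converges (Corollary 1). We also show that one initial shrinking of the constraint removes the square-root growth (Corollary 2).

Two results allow weak control inputs. For Lyapunov stable $A$ and centered data, such inputs barely change the output (Theorem 3). For Hurwitz $A$, the output becomes empty when the equilibrium is close to a boundary point whose normal is not a left eigenvector of $A$ (Theorem 4).

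## 2 Problem Formulation

Consider
$$\dot x=Ax+Bu,\qquad x(t)\in\mathcal K\subset\mathbb R^n,\quad u(t)\in\mathcal U,$$
where $A\ne0$ and $\mathcal K,\mathcal U$ are ellipsoids. Let $P$ be a partition of $[0,\tau]$ whose longest sub-interval has length $\|P\|$. Number the sub-intervals from the right, call their lengths $h_1,\dots,h_N$, and put $s_j=h_1+\dots+h_j$, $s_0=0$. For one terminal direction, the algorithm of [1] is
$$\mathcal E_0=\mathcal K_\downarrow,\qquad \mathcal E_j=\bigcirc(\mathcal K_\downarrow\cap\mathcal R_j),\quad j=1,\dots,N.\tag{1}$$
Here $\bigcirc$ takes the maximum volume inscribed ellipsoid. The set $\mathcal K_\downarrow$ is $\mathcal K$ eroded by a bound on the distance traveled in time $\|P\|$. The ellipsoid $\mathcal R_j$ is an internal approximation of the states that can be steered into $\mathcal E_{j-1}$ in time $h_j$. If some intersection has no interior, we set $\mathcal E_N=\emptyset$. The algorithm returns the union of the sets $\mathcal E_N$ over the chosen directions.

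We use coordinates in which $\mathcal K$ is a Euclidean ball of radius one, and we measure the erosion in that norm. A partition is *admissible* if $\|A\|\|P\|\le1/2$.

**Until Section 5, $B=0$ and $\mathcal K$ is the unit ball $\mathcal B$ centered at the origin.** Then $\mathcal R_j=e^{-Ah_j}\mathcal E_{j-1}$ for every direction. Erosion only multiplies all the ellipsoids by $1-\|A\|\|P\|\in[1/2,1]$, so we omit it. We write $x(t)=e^{At}x$ and
$$\mathrm{Viab}_\tau=\{x:\ |x(t)|\le1\ \text{for all }t\in[0,\tau]\}.$$

**Definition 1 (Accumulated Loss).** The loss $\rho=\rho(P)$ is the least number such that $\mathrm{Viab}_\tau\subseteq\rho\,\mathcal E_N$.

A limit *along long fine partitions* means that $\tau\to\infty$ and $\|P\|\to0$, at arbitrary relative rates. The symbols $\sim$ and $o(\cdot)$ refer to this limit. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $A$ and $\mathcal K$.

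### 2.1 Preliminaries

For symmetric $R$, let $R_+$ be its positive part and put $[R]=I+(R-I)_+$. Thus $[R]$ raises every eigenvalue below one to one. Let
$$\nu=\max\{0,\ -\lambda_{\min}((A+A^T)/2)\}\le\|A\|.$$

**Lemma 1 (One Step).** For admissible $P$ we have $\mathcal E_j=\{x:x^TQ_jx\le1\}$, where $Q_0=I$ and
$$R_j=e^{A^Th_j}Q_{j-1}e^{Ah_j},\qquad Q_j=[R_j]=R_j+\Lambda_j,\qquad \Lambda_j=(I-R_j)_+ .$$
Moreover:

- (a) $Q_j\Lambda_j=\Lambda_j$, $\ \Lambda_j\preceq Q_j^{-1}\preceq I$, and $0\preceq\Lambda_j\preceq2\nu h_jI$;
- (b) $R_j^{-1}\succeq Q_j^{-1}+\Lambda_j$;
- (c) $\operatorname{tr}\Lambda_j\le\log\det Q_j-\log\det R_j\le e^{2\nu h_j}\operatorname{tr}\Lambda_j$;
- (d) $\mathcal E_j\subseteq2\,\mathrm{Viab}_{s_j}$.

We call $\Lambda_j$ the $j$th *cut*. Unrolling the recursion gives
$$Q_j=e^{A^Ts_j}e^{As_j}+\sum_{i\le j}e^{A^T(s_j-s_i)}\Lambda_ie^{A(s_j-s_i)}.\tag{2}$$
In particular,
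$$\rho^2=\max_{x\in\mathrm{Viab}_\tau}x^TQ_Nx,\qquad x^TQ_Nx=|x(\tau)|^2+\sum_jx(\tau-s_j)^T\Lambda_j\,x(\tau-s_j).\tag{3}$$

To compare positive definite matrices we use
$$\Psi(Q,Q')=\operatorname{tr}(Q^{-1}Q')+\operatorname{tr}(Q'^{-1}Q)=\sum_i(\mu_i+\mu_i^{-1}),$$
where the $\mu_i$ are the eigenvalues of $Q^{-1}Q'$. This quantity is unchanged by a common congruence. It attains its minimum only at $Q=Q'$.

**Lemma 2 (Cuts Are Nonexpansive).** For positive definite $R,R'$ we have $\Psi([R],[R'])\le\Psi(R,R')$.

Both lemmas are proved in the Appendix.

## 3 Growth of the Accumulated Loss

Let $\mathcal S$ be the stable subspace of $A$. Let $\mathcal N$ be the *neutral* subspace of states whose orbits are bounded on all of $\mathbb R$. It is spanned by the real and imaginary parts of the eigenvectors with imaginary eigenvalues. The states with bounded forward orbits form $\mathcal S\oplus\mathcal N$.

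**Theorem 1 (Classification).** Every admissible partition satisfies $\rho^2\le1+2\nu\tau$. In addition:

1. Suppose that $\mathcal N=\{0\}$, or that $\mathcal S=\{0\}$ and all imaginary eigenvalues are semisimple. Then $\rho\le C$ for all admissible partitions.
2. Suppose that $\mathcal S=\{0\}$ and some imaginary eigenvalue is not semisimple. Then $c\log\tau\le\rho^2\le C\log\tau$ for all admissible partitions with $\tau\ge C$. If $A$ is similar to a single nilpotent Jordan block, then
$$\rho^2\sim n(n-1)\log\tau .$$
3. Suppose that $\mathcal S\neq\{0\}$ and $\mathcal N\ne\{0\}$. For Lebesgue-almost every centered ellipsoid $\mathcal K$, there is $\kappa>0$ with $\rho^2\sim\kappa\tau$.

*Proof.* The general bound follows from (3) and Lemma 1(a). Part 3 is proved in Section 4.3.

If $\mathcal N=\{0\}$, split $x\in\mathrm{Viab}_\tau$ into stable and unstable components. Since $|x(0)|,|x(\tau)|\le1$, we get $|x(t)|\le C(e^{-ct}+e^{-c(\tau-t)})$. The sum in (3) is therefore bounded.

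Now let $\mathcal S=\{0\}$ and put $m=\sum_j\operatorname{tr}\Lambda_j$. By (3), $\rho^2\le1+m$. By (2) and Lemma 1(c),
$$\widehat Q:=e^{-A^T\tau}Q_Ne^{-A\tau}=I+\sum_je^{-A^Ts_j}\Lambda_je^{-As_j},\qquad m\le\log\det\widehat Q\le e^{2\nu\|P\|}m.\tag{4}$$
Let $d$ be the largest size of a Jordan block with imaginary eigenvalue, with $d=1$ if there is none. Then $\|e^{-As}\|\le C(1+s)^{d-1}$ for $s\ge0$, so
$$m\le n\log\bigl(1+C(1+\tau)^{2d-2}m\bigr)\le n(2d-2)\log(1+\tau)+n\log(1+Cm).$$
Hence $m\le C+C(d-1)\log(1+\tau)$. This proves part 1 and the upper bound in part 2.

For the lower bound let $d\ge2$. Both $I$ and $e^{-A^T\tau}e^{-A\tau}$ are dominated by $\widehat Q$. Thus $\det\widehat Q\ge\|e^{-A\tau}\|^2\ge c\tau^2$, and $m\ge c\log\tau$ for large $\tau$.

The flow is a bounded group on $\mathcal N$. Hence there is $W\succeq0$ with range $\mathcal N$ and $e^{At}We^{A^Tt}=W$ for all $t$. Write $W=\sum_lw_lw_l^T$ with $w_l\in\mathcal N$. A fixed positive multiple of each $w_l$ lies in every $\mathrm{Viab}_\tau$, so (2) gives
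$$\rho^2\ge c\operatorname{tr}(Q_NW)\ge c\sum_j\operatorname{tr}(\Lambda_jW).$$

By Lemma 1(a) and (d), every unit vector in the range of $\Lambda_j$ lies in $2\,\mathrm{Viab}_{s_j}$. As $s\to\infty$, the compact sets $\mathrm{Viab}_s$ decrease to a subset of $\mathcal N$. So these unit vectors approach $\mathcal N$ as $s_j\to\infty$, uniformly over partitions. Consequently $\operatorname{tr}(\Lambda_jW)\ge c\operatorname{tr}\Lambda_j$ once $s_j\ge C$. The earlier steps contribute $O(1)$ to $m$, and therefore $\rho^2\ge cm-C$.

Finally, let $A$ be similar to one nilpotent block, with unit null vector $x_0$. The unit vectors just considered approach $\pm x_0$. Taking $x=x_0$ in (3) gives $\rho^2\ge(1-o(1))m$, so $\rho^2\sim m$. By (4), $m\sim\log\det Q_N$. Since $\rho^{-1}\mathrm{Viab}_\tau\subseteq\mathcal E_N\subseteq2\,\mathrm{Viab}_\tau$,
$$\log\det Q_N=-2\log\operatorname{vol}(\mathrm{Viab}_\tau)+O(\log\log\tau).$$
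In Jordan coordinates, $x(t)$ consists of a polynomial and its derivatives. By equivalence of norms on polynomials of degree less than $n$, the quantity $\max_{[0,\tau]}|x(t)|$ is comparable to $\max_i\tau^{i-1}|x_i|$ for $\tau\ge1$. The volume of $\mathrm{Viab}_\tau$ is thus of order $\tau^{-n(n-1)/2}$, which gives the stated constant. ∎

## 4 Exact Asymptotics in the Presence of Stable Modes

Assume $k=\dim\mathcal S\ge1$. Let the columns of $J$ and $L$ be orthonormal bases of $\mathcal S$ and $\mathcal S^\perp$. Then
$$AJ=Ja,\qquad L^TA=bL^T,$$
where $a$ is Hurwitz and $b$ has no stable eigenvalue. We show that, on average, the cuts settle to a fixed matrix supported on $\mathcal S$.

### 4.1 The Stationary Cut

**Proposition 1 (LMI Characterization).** Exactly one triple of symmetric $k\times k$ matrices satisfies
$$a^Tq+qa+\lambda=0,\qquad ap+pa^T+\lambda=0,\qquad\lambda\succeq0,\qquad q\succeq I\succeq p.\tag{5}$$
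This triple $(q_*,p_*,\lambda_*)$ has $p_*=q_*^{-1}$, $(q_*-I)\lambda_*=0$ and $\lambda_*\ne0$.

*Proof.* For any solution,
$$\operatorname{tr}(\lambda q)=-\operatorname{tr}\bigl((ap+pa^T)q\bigr)=-\operatorname{tr}\bigl(p(qa+a^Tq)\bigr)=\operatorname{tr}(\lambda p).$$
So the nonnegative numbers $\operatorname{tr}(\lambda(q-I))$ and $\operatorname{tr}(\lambda(I-p))$ have sum zero. It follows that $(q-I)\lambda=0$, and hence $q^{-1}\lambda q^{-1}=\lambda$. Multiplying the first equation by $q^{-1}$ on both sides shows that $q^{-1}$ solves the second. Since $a$ is Hurwitz, $p=q^{-1}$. Also $\lambda\ne0$, because otherwise $q=0$.

The solution set of (5) is convex. If $q_1,q_2$ belong to solutions, their midpoint therefore satisfies
$$\bigl((q_1+q_2)/2\bigr)^{-1}=(q_1^{-1}+q_2^{-1})/2.$$
Strict convexity of $q\mapsto\operatorname{tr}q^{-1}$ forces $q_1=q_2$.

Existence is obtained in the proof of Lemma 4, which uses only the facts just established. ∎

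### 4.2 Averaging the Recursion

Put
$$q_j=J^TQ_jJ,\qquad p_j=q_j^{-1},\qquad\lambda_j=J^T\Lambda_jJ.$$
By (2) and Lemma 1(a), $I\preceq q_j\preceq CI$. From $q_j=e^{a^Th_j}q_{j-1}e^{ah_j}+\lambda_j$ and $\lambda_j=O(h_j)$, we obtain
$$q_j-q_{j-1}=h_j(a^Tq_j+q_ja)+\lambda_j+O(h_j^2),\tag{6}$$
$$p_j-p_{j-1}=-h_j(ap_j+p_ja^T)-p_j\lambda_jp_j+O(h_j^2).\tag{7}$$
The matrices $q_j$ do not obey a closed recursion, since a cut need not be supported on $\mathcal S$. The next lemma bounds the total discrepancy.

**Lemma 3 (Cuts Concentrate on the Stable Subspace).** For admissible $P$,
$$\sum_j\|\Lambda_j-J\lambda_jJ^T\|+\sum_j\|p_j\lambda_jp_j-\lambda_j\|\le C\sqrt{\tau\log(2+\tau)}.\tag{8}$$

*Proof.* If $k=n$, both sums vanish by Lemma 1(a). Otherwise put
$$X_j=Q_j^{-1},\qquad Y_j=L^TX_jL,\qquad Z_j=Y_j^{-1/2}L^T\Lambda_jLY_j^{-1/2}.$$
Lemma 1(a) gives $0\preceq Z_j\preceq I$. The subspaces $\mathcal S$ and $X_j\mathcal S^\perp$ are orthogonal complements in the inner product defined by $Q_j$. Adding the two projections and multiplying by $X_j$ yields
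$$X_j=Jp_jJ^T+X_jLY_j^{-1}L^TX_j.\tag{9}$$
Take the trace against $\Lambda_j$, and use $X_j\Lambda_j=\Lambda_j$ and $\operatorname{tr}\Lambda_j=\operatorname{tr}\lambda_j+\operatorname{tr}(L^T\Lambda_jL)$. The result is
$$\operatorname{tr}Z_j=\operatorname{tr}(L^T\Lambda_jL)+\operatorname{tr}\bigl(\lambda_j(I-p_j)\bigr).\tag{10}$$
Both terms on the right are nonnegative.

By Lemma 1(b),
$$e^{-bh_j}Y_{j-1}e^{-b^Th_j}=L^TR_j^{-1}L\succeq Y_j+L^T\Lambda_jL.$$
Taking determinants gives
$$\log\det Y_{j-1}-2h_j\operatorname{tr}b-\log\det Y_j\ge\log\det(I+Z_j)\ge\tfrac12\operatorname{tr}Z_j.$$
Since $Y_0=I$, summation gives
$$\tfrac12\sum_j\operatorname{tr}Z_j\le\log\det\bigl(e^{-b^T\tau}Y_N^{-1}e^{-b\tau}\bigr).$$

Let the columns of $U$ span the invariant subspace complementary to $\mathcal S$, normalized by $L^TU=I$. Then $AU=Ub$. Multiplying (9) on both sides by $Q_N$ shows that $Q_N\succeq LY_N^{-1}L^T$. Hence $Y_N^{-1}\preceq U^TQ_NU$, and (2) gives
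$$e^{-b^T\tau}Y_N^{-1}e^{-b\tau}\preceq U^TU+\sum_je^{-b^Ts_j}U^T\Lambda_jUe^{-bs_j}\preceq C(2+\tau)^{2n}I.$$
The last step holds because $b$ has no stable eigenvalue. Thus $\sum_j\operatorname{tr}Z_j\le C\log(2+\tau)$.

To finish, note that
$$\|\Lambda_j-J\lambda_jJ^T\|\le2\|\Lambda_jL\|,\qquad\|p_j\lambda_jp_j-\lambda_j\|\le2\|(I-p_j)\lambda_j\|.$$
By (10) and $\|\Lambda_j\|\le2\nu h_j$, each right-hand side is at most $C(h_j\operatorname{tr}Z_j)^{1/2}$. The Cauchy–Schwarz inequality gives (8). ∎

**Lemma 4 (Convergence in the Mean).** Along long fine partitions, $\sum_jh_j\|q_j-q_*\|=o(\tau)$.

*Proof.* Consider the bounded averages
$$\bar q=\frac1\tau\sum_jh_jq_j,\qquad\bar p=\frac1\tau\sum_jh_jp_j,\qquad\bar\lambda=\frac1\tau\sum_j\lambda_j.$$
They satisfy the inequalities in (5). Sum (6) and (7), divide by $\tau$, and use (8) and $\sum_jh_j^2\le\tau\|P\|$. This shows that they satisfy both equations in (5) up to $o(1)$. Every limit point therefore solves (5), which proves existence in Proposition 1. By uniqueness, $\bar q\to q_*$ and $\bar p\to q_*^{-1}$. Consequently,
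$$\frac1\tau\sum_jh_j\bigl(\Psi(q_j,q_*)-2k\bigr)=\operatorname{tr}(\bar pq_*)+\operatorname{tr}(q_*^{-1}\bar q)-2k\longrightarrow0.$$
Since $I\preceq q_j\preceq CI$, we have $\Psi(q_j,q_*)-2k\ge c\|q_j-q_*\|^2$. The claim follows by Cauchy–Schwarz. ∎

### 4.3 The Square-Root Law

Let $\Lambda_*=J\lambda_*J^T$. Let $\mathcal I\subset\mathcal N$ be the compact set of states whose entire orbit lies in $\mathcal K$. Define
$$\kappa=\max_{x\in\mathcal I}\ \lim_{T\to\infty}\frac1T\int_0^Tx(t)^T\Lambda_*x(t)\,dt.\tag{11}$$
On $\mathcal N$ the integrand is a trigonometric polynomial, so the limit exists uniformly on $\mathcal I$.

**Theorem 2 (Exact Rate).** Assume $\mathcal S\neq\{0\}$. Along long fine partitions, uniformly in $x\in\mathrm{Viab}_\tau$,
$$x^TQ_Nx=\int_0^\tau x(t)^T\Lambda_*x(t)\,dt+o(\tau).\tag{12}$$
Moreover $\rho^2/\tau\to\kappa$. The constant $\kappa$ is positive if and only if the range of $\Lambda_*$ is not orthogonal to $\mathcal N$.

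*Proof.* Fix $x\in\mathrm{Viab}_\tau$ and put
$$G_j=J^Tx(\tau-s_j)\,x(\tau-s_j)^TJ,\qquad\delta_j=q_j-q_*.$$
Then $\|G_j\|\le1$ and $\|G_j-G_{j-1}\|\le Ch_j$. By (3) and (8),
$$x^TQ_Nx=\sum_j\operatorname{tr}(\lambda_jG_j)+o(\tau).$$
Equations (5) and (6) give
$$\lambda_j-h_j\lambda_*=\delta_j-\delta_{j-1}-h_j(a^T\delta_j+\delta_ja)+O(h_j^2).$$
Sum by parts, using $\|\delta_{j-1}\|\le\|\delta_j\|+Ch_j$. With Lemma 4 we obtain
$$\Bigl|\sum_j\operatorname{tr}\bigl((\lambda_j-h_j\lambda_*)G_j\bigr)\Bigr|\le C\Bigl(1+\tau\|P\|+\sum_jh_j\|\delta_j\|\Bigr)=o(\tau).$$
The sum $\sum_jh_j\operatorname{tr}(\lambda_*G_j)$ is a Riemann sum for the integral in (12), with error $O(\tau\|P\|)$. This proves (12).

Taking $x\in\mathcal I$ gives $\liminf\rho^2/\tau\ge\kappa$. For the reverse bound fix $\varepsilon>0$. There are $T$ and a neighborhood of $\mathcal I$ on which the average in (11) over $[0,T]$ is at most $\kappa+\varepsilon$. By compactness, for some $T'$ this neighborhood contains every state whose orbit stays in $\mathcal K$ during $[-T',T']$. It therefore contains $x(t)$ whenever $x\in\mathrm{Viab}_\tau$ and $T'\le t\le\tau-T'$. Cutting this time interval into pieces of length $T$ bounds the integral in (12) by $(\kappa+\varepsilon)\tau+C(T+T')$. Hence $\rho^2/\tau\to\kappa$.

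Finally, $\mathcal I$ contains a neighborhood of the origin in $\mathcal N$. A nonnegative trigonometric polynomial has zero mean only if it vanishes identically. So $\kappa=0$ exactly when $\Lambda_*\mathcal N=\{0\}$. ∎

*Proof of Theorem 1, part 3.* In fixed coordinates write $\mathcal K=\{x:x^THx\le1\}$. By Proposition 1, the range of $\Lambda_*$ is a nonzero subspace of $\mathcal S$. It depends only on $A$ and on the restriction of $H$ to $\mathcal S$. Once this restriction is fixed, $H$-orthogonality of that subspace to $\mathcal N$ is a nontrivial linear condition on the other entries of $H$. The exceptional set of matrices $H$ is semialgebraic, hence measurable, and it is null by Fubini's theorem. ∎

In particular, if $\kappa>0$ and $\tau$ is large and fixed, then $\rho\ge\sqrt{\kappa\tau/2}$ for *all* sufficiently fine partitions.

### 4.4 Remarks & Other Considerations

For asymptotically stable systems, (5) identifies the limit of the algorithm without running it.

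**Corollary 1 (Convergence).** Let $A$ be Hurwitz and take $J=I$. Along long fine partitions, $Q_N\to q_*$. The limiting ellipsoid is invariant under $\dot x=Ax$.

*Proof.* Invariance follows from $A^Tq_*+q_*A\preceq0$. Since $(q_*-I)\lambda_*=0$, we have $[q_*-h\lambda_*]=q_*$. The map $[\,\cdot\,]$ is a Frobenius projection onto a convex set, so it is Lipschitz. Therefore $[e^{A^Th}q_*e^{Ah}]=q_*+O(h^2)$. Lemma 2 now gives
$$\Psi(Q_j,q_*)\le\Psi(Q_{j-1},q_*)+Ch_j^2.$$
Put $T=\min\{\tau,\|P\|^{-1/2}\}$. Here $p_j\lambda_jp_j=\lambda_j$ exactly, so the proof of Lemma 4 applies to the final block of steps with $s_j>\tau-T$. Some $j$ in this block thus has $\Psi(Q_j,q_*)=2n+o(1)$. The remaining steps add $O(T\|P\|)=o(1)$. ∎

The square-root growth can be avoided by *shrinking* the constraint. Let $\Pi$ be the spectral projection onto $\mathcal S$, and put
$$\mathcal K'=\{x:|\Pi x|^2+|(I-\Pi)x|^2\le1/2\}\subseteq\mathcal K.$$

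**Corollary 2 (A Repair).** Run (1) with $\mathcal K'$ in place of $\mathcal K$, on a partition admissible for $\mathcal K'$. The output covers the kernel of the original $\mathcal K$ after dilation by $C\sqrt{\log(2+\tau)}$. If all imaginary eigenvalues are semisimple, dilation by $C$ suffices.

*Proof.* The two invariant subspaces are orthogonal in the norm of $\mathcal K'$. The recursion is therefore block diagonal, and parts 1 and 2 of Theorem 1 apply to its blocks. Since $\mathcal K\subseteq C\mathcal K'$, the same inclusion holds for the kernels. ∎

## 5 Control Inputs & Off-Center Constraints

We now allow $B\ne0$. The only property of the propagation step that we use is
$$d_H\bigl(\mathcal R_j,\ e^{-Ah_j}\mathcal E_{j-1}\bigr)\le\beta h_j,\tag{13}$$
where $d_H$ is the Hausdorff distance.

The internal approximations of Kurzhanski and Varaiya [12], on which [1] relies, have this property. Suppose $\mathcal E_{j-1}$ is a translate of $F\mathcal B$, and let $U_0$ be the shape matrix of $\mathcal U$. Then $\mathcal R_j$ is a translate of
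$$\Bigl(e^{-Ah_j}F+\int_0^{h_j}e^{-At}(BU_0B^T)^{1/2}\,\Omega(t)\,dt\Bigr)\mathcal B,$$
where the orthogonal matrices $\Omega(t)$ depend on the terminal direction. Its center follows the dynamics with the input at the center of $\mathcal U$. For admissible partitions, (13) therefore holds with $\beta=4\max_{u\in\mathcal U}|Bu|$, in every direction.

### 5.1 Weak Control Does Not Remove the Loss

Let $\mathcal K=\mathcal B$, and let $\mathcal U$ be centered at the origin, so that all ellipsoids are centered. We again omit the erosion, since eroding to radius $r$ only rescales the problem and replaces $\beta$ by $\beta/r$. Tildes denote the recursion with control, and $\mathcal E_N$ is the output without control.

**Theorem 3 (Weak Control).** Assume $\sup_{t\ge0}\|e^{At}\|<\infty$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. If $P$ is admissible, the centered ellipsoids $\widetilde{\mathcal R}_j$ satisfy (13), and $\beta(1+\tau)^{3/2}\le c_\varepsilon$, then
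$$(1+\varepsilon)^{-1}\mathcal E_N\subseteq\widetilde{\mathcal E}_N\subseteq(1+\varepsilon)\mathcal E_N.$$
Consequently, the union over any set of terminal directions has loss at least $\rho/(1+\varepsilon)$.

*Proof.* By (2), $\|Q_j\|\le C(1+\tau)$. Put $\Psi_j=\Psi(\widetilde Q_j,Q_j)$, so that $\Psi_0=2n$. Suppose that $\Psi_{j-1}\le2n+1$. Then $\widetilde Q_{j-1}\preceq3Q_{j-1}$, and $\mathcal F=e^{-Ah_j}\widetilde{\mathcal E}_{j-1}$ contains a centered ball of radius $c(1+\tau)^{-1/2}$. Comparing support functions in (13) gives
$$(1-\eta_j)\mathcal F\subseteq\widetilde{\mathcal R}_j\subseteq(1+\eta_j)\mathcal F,\qquad\eta_j=C\beta h_j(1+\tau)^{1/2}.$$
For small $c_\varepsilon$ we have $\eta_j\le1/2$. Lemma 2 and invariance under congruence then give
$$\Psi_j\le(1-\eta_j)^{-2}\Psi_{j-1}\le e^{4\eta_j}\Psi_{j-1}.$$
Since $\sum_j\eta_j\le Cc_\varepsilon$, the induction closes and $\Psi_N\le2ne^{Cc_\varepsilon}$. So all eigenvalues of $Q_N^{-1}\widetilde Q_N$ are as close to one as desired. The last assertion follows because the kernel with control contains $\mathrm{Viab}_\tau$. ∎

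### 5.2 Off-Center Constraints Can Empty the Output

In the centered case without inputs, the output always has an interior. This can fail when the constraint is not centered at the equilibrium.

**Theorem 4 (Extinction).** Let $A$ be Hurwitz, and let $z$ be a unit vector that is not an eigenvector of $A^T$. There is $\delta>0$ such that (1) returns $\mathcal E_N=\emptyset$ whenever:

- $\mathcal K_\downarrow$ is a ball with center within $\delta$ of $z$ and radius within $\delta$ of $1$;
- (13) holds with $\beta\le\delta$;
- $\|P\|\le\delta$ and $\tau\ge1/\delta$.

*Proof.* Suppose instead that there are runs with nonempty output and $\delta\to0$. Constants below are uniform over these runs.

First, the ellipsoids retain their volume for a fixed positive time. All of them lie in $3\mathcal B$, so (13) gives $\mathcal E_{j-1}\subseteq\mathcal R_j+Ch_j\mathcal B$. Suppose $\mathcal E_{j-1}$ has at least half the volume of $\mathcal K_\downarrow$. Its semi-axes are at most the radius of $\mathcal K_\downarrow$, so each is at least $1/4$. By comparison of support functions, shrinking $\mathcal E_{j-1}$ about its center by the factor $1-4Ch_j$ places it inside $\mathcal R_j$. It also remains inside $\mathcal K_\downarrow$. Maximality of $\mathcal E_j$ yields
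$$\operatorname{vol}\mathcal E_j\ge(1-4Ch_j)^n\operatorname{vol}\mathcal E_{j-1}.$$
Hence there is $t_0>0$ such that $\operatorname{vol}\mathcal E_j\ge\frac12\operatorname{vol}\mathcal K_\downarrow$ whenever $s_j\le2t_0$. In each run choose an index $j_0$ with $s_{j_0}\to t_0$. Along a subsequence, $\mathcal E_{j_0}$ converges to a nondegenerate ellipsoid $\mathcal E$.

Next, by (13), each $x_l\in\mathcal E_l$ admits $w_l$ with $|w_l|\le\beta h_l$ and $e^{Ah_l}(x_l+w_l)\in\mathcal E_{l-1}$. Iterating this, and using that $A$ is Hurwitz, gives
$$\operatorname{dist}\bigl(e^{A(s_l-s_j)}x,\ \mathcal E_j\bigr)\le C\beta\qquad(j\le l,\ x\in\mathcal E_l).\tag{14}$$
Take $l=N$ and $j=j_0$. Since $\mathcal E_N$ is nonempty and $\tau\to\infty$, we obtain $0\in\mathcal E$. Taking $l=j_0$ instead gives
$$e^{At}\mathcal E\subseteq z+\mathcal B\subseteq\{x:z^Tx\ge0\}\qquad(0\le t\le t_0).$$

Thus every $e^{A^Tt}z$ with $t\in[0,t_0]$ is an inward normal of $\mathcal E$ at the origin. A nondegenerate ellipsoid has only one normal direction at each boundary point. So all these vectors are parallel to $z$. Differentiating at $t=0$ shows that $z$ is an eigenvector of $A^T$, a contradiction. ∎

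## 6 Example Applications

**A mass with friction.** Consider
$$\dot x_1=x_2,\qquad\dot x_2=-x_2+u,\qquad|u|\le u_{\max},\qquad\mathcal K=\mathcal B.$$
Since $\|e^{At}\|\le\sqrt2$ for $t\ge0$, the kernel contains the disc of radius $1/\sqrt2$ at every horizon. It also contains the segment of equilibria $[-1,1]\times\{0\}$.

Here $\mathcal N$ is spanned by $(1,0)$, $\mathcal S$ is spanned by $(1,-1)$, and $a=-1$. The solution of (5) is $q_*=p_*=1$, $\lambda_*=2$. Hence $\kappa=2\cos^2(\pi/4)=1$, and without control $\rho\sim\sqrt\tau$.

By (12) and Theorem 3, the output is equally poor for the controllable system, along long fine partitions with $u_{\max}\tau^{3/2}\to0$. The union over *all* terminal directions then has area $O(\tau^{-1/2})$. It contains only the equilibria with $|x_1|\le(1+o(1))\tau^{-1/2}$.

**A stable node.** Take $B=0$ and
$$A=\begin{bmatrix}-2&0\\ \eta&-1\end{bmatrix},\qquad\eta=0.005,\qquad z=(0,1).$$
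With $\theta=e^{-t}$, the solution from $(x_1,x_2)$ is $(\theta^2x_1,\theta y)$, where $y=x_2+\eta(1-\theta)x_1$.

The disc $z+\mathcal B$ is given by $x_1^2+x_2^2\le2x_2$. It contains $(\theta^2x_1,\theta y)$ whenever it contains $(x_1,y)$. Since $|y-x_2|\le\eta$, its infinite-horizon kernel contains $z+(1-\eta)\mathcal B$.

Now let $\mathcal K=(1-\varepsilon)z+\mathcal B$ with $0<\varepsilon\le0.005$. The equilibrium is an interior point of $\mathcal K$, and $\mathcal K\supseteq(1-\varepsilon)(z+\mathcal B)$. The kernel therefore contains the disc of radius $0.99$ concentric with $\mathcal K$. It also contains a neighborhood of the equilibrium.

However, $A^Tz=(\eta,-1)$ is not parallel to $z$. By Theorem 4, for small $\varepsilon$ the algorithm returns the empty set on all sufficiently long and fine partitions.

## 7 Conclusions & Future Work

The errors of the inscribed ellipsoids in (1) need not vanish as the partition is refined. Without inputs and with a centered constraint, their total is governed by the stable and neutral modes of the system. When both are present, the squared loss generically grows linearly, at a rate determined by the LMIs (5). Separating these modes in the constraint removes that growth. An off-center constraint can cause the whole output to be lost.

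Several cases remain open. For the exceptional constraints with $\kappa=0$, Theorem 2 gives only $\rho=o(\sqrt\tau)$. The threshold in Theorem 4 is not explicit. Our results with inputs require weak actuators, and with strong actuators or disturbances the errors of the cuts interact with those of the reachable set approximation.

## Appendix: Proofs of Lemmas 1 and 2

*Proof (Lemma 1).* Work in an orthonormal eigenbasis of $R_j$, with eigenvalues $r_i$. The set $\mathcal B\cap\mathcal R_j$ is invariant under sign changes of the coordinates. Its maximum volume inscribed ellipsoid is unique [3], so it is centered and aligned with the axes. Its $i$th semi-axis is at most $\min\{1,r_i^{-1/2}\}$. The ellipsoid with exactly these semi-axes lies in both sets, and hence $Q_j=[R_j]$.

Because $\frac{d}{dt}|x(t)|^2\ge-2\nu|x(t)|^2$ and $Q_{j-1}\succeq I$, each $r_i$ is at least $e^{-2\nu h_j}$. In this basis $Q_j$ has entries $\max\{r_i,1\}$ and $\Lambda_j$ has entries $(1-r_i)_+$. This gives (a). Parts (b) and (c) follow from the inequalities
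$$r^{-1}\ge2-r,\qquad1-r\le-\log r\le(1-r)/r\qquad(0<r\le1).$$

If $x\in\mathcal E_j$, then $x(s_j-s_i)\in\mathcal E_i\subseteq\mathcal B$ for all $i\le j$. Between these times the norm grows by a factor of at most $e^{1/2}<2$. This proves (d). ∎

*Proof (Lemma 2).* Let $(r_i,v_i)$ and $(r'_l,v'_l)$ be orthonormal eigensystems of $R$ and $R'$. Then
$$\Psi(R,R')=2\sum_{i,l}(v_i^Tv'_l)^2\cosh(\log r_i-\log r'_l).$$
The map $[\,\cdot\,]$ preserves the eigenvectors and replaces each $\log r$ by its positive part. This does not increase any of the numbers $|\log r_i-\log r'_l|$. ∎
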